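# A concentration inequality for the recognizable false discovery proportion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The support line (SL) procedure stops at the $p$-value that maximizes a linear score. Xiang, Soloff and Fithian (2022) proved that this $p$-value is null with probability exactly $\bar\pi_0\alpha$, so that SL controls the expected null probability of its weakest rejection, the recognizable false discovery rate (RFDR). We show that their theorem is the case $k=1$ of a concentration inequality. Each of the $k$ highest scores belongs to a null with probability exactly $\bar\pi_0\alpha$, and the number of nulls among them has a generating function bounded by a binomial one, whatever the alternatives. Under the original assumptions, the resulting procedure controls the realized quality of its weakest rejection, with failure probability exponentially small in $k$. The number of discoveries it gives up is minimax optimal to within a constant factor. For rejection regions with $K$ boundaries, it replaces the factor $K$ in the RFDR bound by an additive term of order $\sqrt{(\log K)/k}$.

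## 1 Introduction

A laboratory runs a large screen once. It receives a list of discoveries, with the assurance that the weakest entry has a 10% chance of being false. What has it learned about the list in hand? Perhaps every such list ends with an entry that has a one in ten chance of being null. Perhaps one list in ten ends with an entry that is certainly null. A bound on an expectation cannot separate these situations, and this paper gives a guarantee that can.

We use the fixed effects model of Xiang et al. (2022). The hypotheses $H_1,\dots,H_m\in\{0,1\}$ are fixed, $m_0\ge1$ of them are null ($H_i=0$), and $\bar\pi_0=m_0/m$. Two assumptions on the $p$-values will appear:

> **(U)** The null $p$-values are iid Uniform$(0,1)$ and independent of the vector of non-null $p$-values.
>
> **(MA)** All the $p_i$ are independent, with non-increasing densities $f^{(i)}$.

Let $P_m$ be the empirical distribution of the $p$-values, let $H_{(j)}$ be the hypothesis attached to $p_{(j)}$, and put $\ell_j:=\mathbb P(H_{(j)}=0\mid P_m)$. For a set $\mathcal R$ of ranks determined by $P_m$, define the *recognizable false discovery proportion*

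$$
\mathrm{RFDP}(\mathcal R):=\max_{\emptyset\ne S\subset\mathcal R}\ \mathbb E\left(\frac{\#\{j\in S:H_{(j)}=0\}}{|S|}\ \Big|\ P_m\right)=\max_{j\in\mathcal R}\ell_j ,
$$

where an empty maximum is zero. Its expectation is the RFDR. The SL procedure of Soloff et al. (2024) rejects $\mathcal R_\alpha=\{1,\dots,R\}$, where $R$ maximizes $\alpha j/m-p_{(j)}$ over $0\le j\le m$, with $p_{(0)}:=0$ and $H_{(0)}:=1$. Theorem 2.3 of Xiang et al. (2022) states that under (U) and (MA),

$$
\mathrm{RFDR}(\mathcal R_\alpha)=\mathbb P(H_{(R)}=0)=\bar\pi_0\alpha. \tag{1}
$$

The middle quantity is now called the boundary FDR (Xiang et al., 2026). It has been controlled by adaptive procedures (Mostow and Xiang, 2026; Mostow et al., 2026), for conformal and compound $p$-values (Gao et al., 2026; Zhu et al., 2026), and for statistics with symmetric nulls (Soloff, 2026; Xiang and Weinstein, 2026). Li et al. (2027) found its worst case for SL under positive dependence. These finite-sample results concern the probability that one selected hypothesis is null, which in the present model is the first moment of the RFDP. Zhang et al. (2026) control a different quantity, the probability that the last $k$ rejections are all null, under arbitrary dependence.

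For the ordinary false discovery proportion, the step from expectation to exceedance control is classical (Genovese and Wasserman, 2004; Lehmann and Romano, 2005). At the margin, Theorem 2.4 of Xiang et al. (2022) bounds the local false discovery rate with high probability, but its constant depends on the unknown slope of the average density. Confidence envelopes for a monotone density (Hengartner and Stark, 1995) offer another route in the iid model. Our bounds use only the assumptions of (1), are explicit and free of $m$, and contain (1) as a special case.

### 1.1 Example: strong signals

Let the non-null $p$-values be independent and uniform on $[0,b]$. As $b\to0$, the order statistics reveal which ranks are null with probability tending to one. By (1), the RFDP of SL then converges in law to Bernoulli$(\bar\pi_0\alpha)$, however many signals there are. An analyst who wants $\mathbb P(\mathrm{RFDP}>0.2)\le0.01$ in every model must therefore run SL at a level $\alpha\le0.01$.

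This can be very costly. Take $b=0.01$ and $\bar\pi_0=0.8$. About a fifth of the $p$-values fall below $b$, and under 4% of those are null when $m$ is large. Yet SL at level $0.01$ makes any rejection at all with probability at most $0.208$. Indeed, given the other $p$-values, $p_i$ is the last rejection on a set of length $\alpha/m$, and the suprema of the densities average to $20.8$.

The procedure introduced below meets the same requirement with $\alpha=0.1$ and $k=120$ (Theorem 2.2). In this example it rejects all but $O_P(1)$ of the $p$-values below $b$ (Theorem 2.3).

### 1.2 Outline of the paper

Section 2 defines the procedure and extends the second equality in (1). Section 2.1 gives the geometric inequality behind this extension. Section 2.2 derives exponential control of the RFDP, and Section 2.3 shows that the cost in discoveries has the optimal order. Section 3 treats two-sided tests, side information and estimation of $\bar\pi_0$. Section 4 is a discussion, and Appendix A contains the remaining proofs.

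## 2 A layer of hypotheses at the margin

Fix $\alpha\in(0,1]$ and an integer $k\ge1$. Extend the convention at rank zero by setting $p_{(j)}:=0$ and $H_{(j)}:=1$ for all integers $j\le0$. We call these ranks *placeholders*. Give every integer $j\le m$ the score

$$
S_j:=\frac{\alpha j}{m}-p_{(j)},
$$

and list the ranks as $J_1,J_2,\dots$ in decreasing order of score, breaking ties in favor of the larger rank. Thus $J_1$ is the last rejection of SL. Define the *layer* and its number of nulls by

$$
\mathcal B_k:=\{J_1,\dots,J_k\},\qquad V_k:=\#\{j\in\mathcal B_k:H_{(j)}=0\}.
$$

Geometrically, we raise the support line until $k$ points of the plot $(j,p_{(j)})$ have passed below it. These points need not be consecutive. The procedure $\mathrm{SL}_k$ rejects up to the leftmost one:

$$
\mathcal R_{\alpha,k}:=\{j:1\le j\le\min\mathcal B_k\}. \tag{2}
$$

It takes two sorts to compute, and $\mathrm{SL}_1$ is SL.

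Our bounds involve the Poisson rate function

$$
h(q,a):=q\log\frac qa-q+a=\int_a^q\frac{q-s}{s}\,ds\ \ge\ \frac{(q-a)^2}{2\max(q,a)},\qquad q,a>0. \tag{3}
$$

**Theorem 2.1.** *Suppose (U) holds and $\alpha(m+k-1)\le m$. Then*

$$
\mathbb P(H_{(J_s)}=0)=\bar\pi_0\alpha\qquad\text{for each }s=1,\dots,k, \tag{4}
$$

*and*

$$
\mathbb E\,z^{V_k}\le\Big(1+(z-1)\frac{k\alpha}{m}\Big)^{m_0}\le e^{k\bar\pi_0\alpha(z-1)}\qquad\text{for all }z>0. \tag{5}
$$

*Consequently $e^{-k\,h(q,\bar\pi_0\alpha)}$ bounds $\mathbb P(V_k/k\ge q)$ for $q\ge\bar\pi_0\alpha$, and bounds $\mathbb P(V_k/k\le q)$ for $0<q\le\bar\pi_0\alpha$.*

*Without the restriction on $k$, we still have $\mathbb EV_k\le k\bar\pi_0\alpha$, and (5) holds for $z\ge1$.*

The restriction is vacuous for $k=1$, and it allows every $k\le m$ when $\alpha\le1/2$. The non-null $p$-values may have any joint distribution.

The middle term of (5) is the generating function of the number of nulls in a *fixed* set of length $k\alpha/m$. The layer is found by optimizing over the entire sample, and (5) says that this search costs nothing.

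The upper tail exponent cannot be improved. If the non-null $p$-values all equal zero and $k\alpha\le m$, then

$$
\mathbb P(V_k\ge v)\ge\Big(1-\frac vk\Big)\,\mathbb P\big(\mathrm{Binomial}(m_0,k\alpha/m)=v\big),\qquad 1\le v<k, \tag{6}
$$

as we show in Appendix A. For fixed $\bar\pi_0\alpha<q<1$ and $v=\lceil kq\rceil$, the right side is $\exp\{-k\,h(q,\bar\pi_0\alpha)+o(k)\}$ as $k\to\infty$ and $k/m\to0$.

### 2.1 A joint inclusion inequality

The identity (1) rests on Lemma 2 of Soloff et al. (2024), in which one $p$-value moves and the others stay fixed. Concentration requires moving any number of them together.

For a list $x$ of $n$ non-negative numbers and a slope $d>0$, define the layer as above from the scores $jd-x_{(j)}$, $j\le n$, with $x_{(j)}:=0$ for $j\le0$. Let $A_i$ indicate that the rank of $x_i$ is in the layer.

**Lemma 2.1.** *Let $1\le r\le n$ and $\Lambda\ge(n+k-1)d$, and fix $x_{r+1},\dots,x_n\in[0,\Lambda]$. As $(x_1,\dots,x_r)$ ranges over $[0,\Lambda]^r$,*

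$$
\mathrm{vol}\{A_1=\dots=A_r=1\}\le(kd)^r,\qquad \mathrm{vol}\{A_1=\dots=A_r=0\}\le(\Lambda-kd)^r .
$$

For $r=1$ the two sets partition $[0,\Lambda]$, so both bounds are equalities. Soloff et al. (2024) prove the case $k=r=1$ by differentiating the optimal score and applying the fundamental theorem of calculus.

Our proof is a multivariate version of their idea. We record how much the sum of the top $k$ scores changes when each $x_i$ is deleted, which defines a map from $[0,\Lambda]^r$ to $\mathbb R^r$. The integral of its Jacobian determinant is fixed by its boundary behavior and equals $(kd)^r$. The main step is to show that this determinant is never negative, and equals one when all $r$ points are in the layer.

*Proof of Theorem 2.1.* Let $d=\alpha/m$ and $\theta=kd$. For a set $T$ of null indices, condition on the $p$-values outside $T$ and apply Lemma 2.1 with $\Lambda=1$:

$$
\mathbb E\prod_{i\in T}A_i\le\theta^{|T|},\qquad \mathbb E\prod_{i\in T}(1-A_i)\le(1-\theta)^{|T|}. \tag{7}
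$$

Singletons give $\mathbb EA_i=\theta$, so $\mathbb EV_k=k\bar\pi_0\alpha$. The same holds with any $s\le k$ in place of $k$, and (4) follows by taking the expectation of $V_s-V_{s-1}$, with $V_0:=0$.

We pass from (7) to (5) as in Panconesi and Srinivasan (1997). Write

$$
z^{V_k}=\prod_{i:H_i=0}\{1+(z-1)A_i\}=\prod_{i:H_i=0}\{z+(1-z)(1-A_i)\}.
$$

Expand the first product if $z\ge1$ and the second if $z\le1$. All coefficients are non-negative, so (7) gives (5). Markov's inequality with $z=q/(\bar\pi_0\alpha)$ gives both tail bounds.

For unrestricted $k$, apply the lemma with a sufficiently large $\Lambda\ge1$. Since $[0,1]^r\subset[0,\Lambda]^r$, the first inequality in (7) still holds, which proves the last assertion. □

### 2.2 Quality control with high probability

Let $\bar f=\frac1m\sum_if^{(i)}$. With uniform nulls, the frequentist local false discovery rate of Xiang et al. (2022) is $\mathrm{lfdr}(t)=\bar\pi_0/\bar f(t)$. Our main result bounds both the RFDP and the largest lfdr among the rejections.

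**Theorem 2.2.** *Suppose (U) and (MA) hold. For every $k\ge1$ we have $\mathrm{RFDR}(\mathcal R_{\alpha,k})\le\bar\pi_0\alpha$, with equality when $k=1$. Moreover, for every $q\ge\bar\pi_0\alpha$,*

$$
\mathbb P\big(\mathrm{RFDP}(\mathcal R_{\alpha,k})\ge q\big)\le\exp\{-k\,h(q,\bar\pi_0\alpha)\}, \tag{8}
$$

$$
\mathbb P\Big(\max_{j\in\mathcal R_{\alpha,k}}\mathrm{lfdr}(p_{(j)})\ge q\Big)\le\exp\{-k\,h(q,\bar\pi_0\alpha)/q\}. \tag{9}
$$

*Proof.* By Lemma A.2, $\ell_1\le\dots\le\ell_m$. If there is a rejection, the layer contains no placeholder, and each of its ranks is at least as large as every rejected rank. The layer is a function of $P_m$, so

$$
k\cdot\mathrm{RFDP}(\mathcal R_{\alpha,k})\le\mathbb E(V_k\mid P_m). \tag{10}
$$

This also holds when nothing is rejected, and it is an equality when $k=1$. Taking expectations proves the first claim. For $z\ge1$, (10), the conditional Jensen inequality and (5) give

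$$
\mathbb E\,z^{k\cdot\mathrm{RFDP}}\le\mathbb E\,z^{V_k}\le e^{k\bar\pi_0\alpha(z-1)} .
$$

Markov's inequality with $z=q/(\bar\pi_0\alpha)$ proves (8).

For (9), let $E=\{t\in(0,1):\mathrm{lfdr}(t)\ge q\}$. We may assume $E$ is non-empty, so that it is an interval with right endpoint $1$. Put $c_i=\sup_Ef^{(i)}$. All these suprema are approached at the left end of $E$, so $\sum_ic_i=\sup_Em\bar f\le m_0/q$.

Let $W=\sum_{i=1}^mA_i1\{p_i\in E\}$, where the sum now includes the non-nulls. By independence and Lemma 2.1, for every $T\subset\{1,\dots,m\}$,

$$
\mathbb E\prod_{i\in T}A_i1\{p_i\in E\}\le\prod_{i\in T}\frac{c_ik\alpha}{m}.
$$

Expanding as before gives $\mathbb Ez^W\le e^{k\rho(z-1)}$ for $z\ge1$, where $\rho=\bar\pi_0\alpha/q$. The event in (9) forces $W=k$. Taking $z=1/\rho$ bounds its probability by $(\rho e^{1-\rho})^k$, which is the right side of (9). □

By (3), for $\alpha<q$ and $\delta\in(0,1)$,

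$$
k\ge\frac{2q\log(1/\delta)}{(q-\alpha)^2}\quad\Longrightarrow\quad\mathbb P\big(\mathrm{RFDP}(\mathcal R_{\alpha,k})\ge q\big)\le\delta. \tag{11}
$$

The level $\alpha$ can thus be taken arbitrarily close to $q$, whereas SL needs $\alpha\le\delta$.

With $k=\lceil m^{2/3}\rceil$, the bound (9) gives $\mathrm{lfdr}\le\bar\pi_0\alpha+O(m^{-1/3}\sqrt{\log(1/\delta)})$ for all rejections, with probability $1-\delta$. Theorem 2.4 of Xiang et al. (2022) has an error term of order $m^{-1/3}\log(m/\delta)$ for SL. Our bound needs no derivative conditions, although it asks each $f^{(i)}$ to be monotone where theirs asks this only of $\bar f$.

### 2.3 The cost in discoveries

At a given level, $\mathrm{SL}_k$ rejects a subset of what SL rejects. The next result bounds the number of promising hypotheses it can miss.

**Theorem 2.3.** *Suppose the $p_i$ are independent with densities, and $\alpha\bar f\ge1+\eta$ on $(0,t)$ for some $\eta\in(0,1]$. Let $N=\#\{i:p_i\le t\}$. For every integer $n\ge2k$,*

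$$
\mathbb P\big(|\mathcal R_{\alpha,k}|<N-n\big)\le8\exp(-n\eta^2/600).
$$

For example, suppose $\bar f$ is a fixed decreasing density that crosses $1/\alpha$ at $\tau$ with a negative derivative. Take $k=O(m^{2/3})$ and $t=\tau-m^{-1/3}$. Then $\mathrm{SL}_k$ misses $O_P(m^{2/3})$ of the $p$-values below $\tau$. This is the order of the fluctuations of SL itself (Soloff et al., 2024).

To compare with other procedures, say that a rule based on $P_m$ has *deficit $n$* at $(q,\varepsilon,\delta)$ if the following hold for every $m$ and every model satisfying (U) and (MA):

1. $\mathbb P(\mathrm{RFDP}>q)\le\delta$.
2. With probability at least $1-\delta$, the rule rejects all but at most $n$ of the hypotheses with $1/\bar f(p_i)\le(1-\varepsilon)q$.

Here $1/\bar f$ is the upper bound on the lfdr that SL targets.

**Theorem 2.4.** *There are universal constants $0<c<C$ such that, for $0<q\le1/2$, $0<\varepsilon\le1/10$ and $0<\delta\le1/100$, the smallest attainable deficit $n^*$ satisfies*

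$$
c\,\frac{\log(1/\delta)}{q\varepsilon^2}\le n^*\le C\,\frac{\log(1/\delta)}{q\varepsilon^2}.
$$

*The upper bound is attained by $\mathrm{SL}_k$ with $\alpha=(1-\varepsilon/2)q$ and $k=\lceil8\log(1/\delta)/(q\varepsilon^2)\rceil$.*

## 3 Applications

### 3.1 Several boundaries at once

Concentration also improves control of the RFDR itself. When a rejection region has several boundaries, the RFDR is the expectation of a maximum over them, and (1) bounds it only by a sum. This is why the asymmetric two-sided procedure of Xiang et al. (2022, Theorem A.1) has the bound $2\bar\pi_0\alpha$. The loss is real: if SL is run in $K$ disjoint groups under the global null, the RFDR is $1-(1-\alpha)^K$.

Let $Z_1,\dots,Z_m$ be independent and almost surely distinct points of a Euclidean space, with densities $f^{(i)}$ relative to a common $\sigma$-finite measure. For an observed point $z$, let $\ell(z)$ be the probability that it belongs to a null, given the unordered sample. The RFDP is the largest $\ell(z)$ among the rejected points. In place of (MA), suppose there is a measurable partial order $\preceq$ such that

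$$
f^{(i)}(z)f^{(j)}(z')\le f^{(i)}(z')f^{(j)}(z)\qquad\text{whenever }z\preceq z',\ H_i=0,\ H_j=1. \tag{MO}
$$

Fix sets $C_1,\dots,C_K$, which may overlap, and maps $u_g:C_g\to[0,1]$. Assume that for each null $i$, the variable $u_g(Z_i)$ is uniform conditional on $Z_i\in C_g$.

For each $C_g$ containing $m_g\ge1$ observations, form the layer of their $p$-values $u_g(Z_i)$ with slope $\alpha/m_g$. Equal $p$-values are ordered lexicographically by $Z_i$. Reject an observation $z$ if some layer contains no placeholder and consists entirely of observations $z'\succeq z$.

**Theorem 3.1.** *Under these conditions, for every $q>\alpha$,*

$$
\mathbb P(\mathrm{RFDP}\ge q)\le Ke^{-k\,h(q,\alpha)} .
$$

*Further, $\mathrm{RFDR}\le q$ whenever $k\,h(q,\alpha)\ge\log K$, and in particular whenever*

$$
\alpha\le q-\sqrt{\frac{2q\log K}{k}} .
$$

*Proof.* Let $V^{(g)}$ count the nulls in layer $g$, with $V^{(g)}=0$ if $m_g=0$. Conditional on which indices fall in $C_g$, their $p$-values satisfy (U). Hence $\mathbb E\,w^{V^{(g)}}\le e^{k\alpha(w-1)}$ for $w\ge1$. Lemma A.2 gives $k\cdot\mathrm{RFDP}\le\max_g\mathbb E(V^{(g)}\mid P_m)$, where $P_m$ is now the empirical distribution of the $Z_i$. Therefore

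$$
w^{k\cdot\mathrm{RFDR}}\le\mathbb E\,w^{k\cdot\mathrm{RFDP}}\le\sum_{g=1}^K\mathbb E\,w^{V^{(g)}}\le Ke^{k\alpha(w-1)} .
$$

At $w=q/\alpha$ the right side equals $Ke^{-kh(q,\alpha)}w^{kq}$. Markov's inequality gives the tail bound, and comparing the two ends gives the RFDR bound. The final condition is sufficient by (3). □

Three settings are covered directly.

*Two-sided tests.* Let the nulls have density $f_0$, distribution function $F_0$ and median zero, and suppose each non-null likelihood ratio $f^{(j)}/f_0$ is non-decreasing as $z$ moves away from zero. Put $z\preceq z'$ when $z'$ lies between $0$ and $z$. Take $C_1=C_2=\mathbb R$, $u_1=F_0$, $u_2=1-F_0$ and $\alpha<1/2$. The rule runs $\mathrm{SL}_k$ on each tail. For $k=1$ it is the procedure of Xiang et al. (2022), who run it at $q/2$ to guarantee level $q$. Theorem 3.1 allows $q-\sqrt{2q(\log2)/k}$.

*Groups.* Let $Z_i=(X_i,p_i)$, where $X_i$ is a fixed label and the $p_i$ satisfy (U) and (MA). Order points by their $p$-values within each group. The rule runs $\mathrm{SL}_k$ in each group, and its level may tend to $q$ as soon as $k/\log K\to\infty$. The union bound requires $q/K$. Here and in the two-sided case, Theorem 2.3 bounds the loss at each boundary.

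*Ordered covariates.* Let $Z_i=(X_i,p_i)$ with a random vector $X_i$. Suppose the nulls share a density under which $p_i$ is uniform given $X_i$, and every non-null likelihood ratio is non-increasing in each coordinate. Then (MO) holds for the coordinatewise order, and the $C_g$ may be any fixed cells in the covariate space.

### 3.2 Estimating the null proportion

Fix $\lambda\in(0,1)$ and define

$$
\hat\pi_0:=\frac{\#\{i:p_i>\lambda\}+(k+1)/2}{m(1-\lambda)} .
$$

Form the layer from the $p$-values not exceeding $\lambda$, with slope $\alpha/(m\hat\pi_0)$, and reject as in (2). For $k=1$ this is the adaptive procedure in Theorem 4 of Soloff et al. (2024), which uses the estimator of Storey et al. (2004).

**Theorem 3.2.** *Under (U) and (MA), this procedure satisfies $\mathrm{RFDR}\le\alpha$, and $\mathbb P(\mathrm{RFDP}\ge q)\le e^{-k\,h(q,\alpha)}$ for all $q\ge\alpha$.*

The offset $(k+1)/2$ thus absorbs the randomness of $\hat\pi_0$ without any loss in the exponent.

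## 4 Discussion

The laboratory in our opening question can now be given a statement about its own list. With confidence $1-\delta$, no subset that could be singled out from the order statistics has a conditional false discovery rate above $q$, even to an observer who knows every $f^{(i)}$.

### 4.1 Calibration

Xiang et al. (2022) interpret the lfdr as a calibrated forecast, and Wadekar and Soloff (2026) study calibration in multiple testing without labels. Theorem 2.1 gives a finite-sample statement of this kind about realized frequencies. The proportion $V_k/k$ of nulls at the margin is within $O_P(\sqrt{\alpha/k})$ of $\bar\pi_0\alpha$, from both sides, with no assumption on the alternatives beyond (U). Placeholders count as non-null here, and the analyst can see whether the layer contains any.

Sorting the steps of a path by their height is also the idea behind the quantile transform of a random walk (Assaf et al., 2015). We do not use that theory, but it may lead to a bijective proof of Lemma 2.1.

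### 4.2 Limitations

We have strengthened the conclusion of (1) without weakening its assumptions. Li et al. (2027) show that the bound already fails for $k=1$ under positive dependence, and for independent super-uniform nulls.

The procedure $\mathrm{SL}_k$ rejects nothing unless at least $k$ positive ranks have non-negative scores, so it suits problems with many discoveries. Theorem 2.4 shows that a requirement of this order is unavoidable in the worst case. The constants in Theorems 2.3 and 2.4 have not been optimized. Finally, we do not know whether (5) extends from exponentials to all convex functions of $V_k$.

## References

Assaf, S., Forman, N. and Pitman, J. (2015). The quantile transform of simple walks and Brownian motion, *Electronic Journal of Probability* **20**(90): 1–39.

Ball, J. M. (1977). Convexity conditions and existence theorems in nonlinear elasticity, *Archive for Rational Mechanics and Analysis* **63**: 337–403.

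Gao, Z., Roquain, E. and Xiang, D. (2026). Reliable conformal novelty detection at the decision boundary, arXiv:2601.02610.

Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control, *The Annals of Statistics* **32**: 1035–1061.

Hengartner, N. W. and Stark, P. B. (1995). Finite-sample confidence envelopes for shape-restricted densities, *The Annals of Statistics* **23**: 525–550.

Lehmann, E. L. and Romano, J. P. (2005). Generalizations of the familywise error rate, *The Annals of Statistics* **33**: 1138–1154.

Li, C., Zhen, Z. and Deng, M.-Y. (2027). A sharp crossing inequality for ordered p-values and the boundary FDR of the support line, arXiv:2612.40193.

Mostow, S., Ignatiadis, N. and Xiang, D. (2026). A minimally adaptive Support Line procedure, arXiv:2611.37773.

Mostow, S. and Xiang, D. (2026). Adaptive procedures for boundary FDR control, arXiv:2603.26955.

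Panconesi, A. and Srinivasan, A. (1997). Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds, *SIAM Journal on Computing* **26**: 350–368.

Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance, *Biometrika* **73**: 751–754.

Slud, E. V. (1977). Distribution inequalities for the binomial law, *The Annals of Probability* **5**: 404–412.

Soloff, J. A. (2026). A local knockoff filter for controlling the boundary false discovery rate, arXiv:2612.00666.

Soloff, J. A., Xiang, D. and Fithian, W. (2024). The edge of discovery: Controlling the local false discovery rate at the margin, *The Annals of Statistics* **52**: 580–601. Numbering follows arXiv:2207.07299.

Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach, *Journal of the Royal Statistical Society: Series B* **66**: 187–205.

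Wadekar, A. S. and Soloff, J. A. (2026). Calibration without labels in multiple testing, arXiv:2606.19737.

Xiang, D., Soloff, J. A. and Fithian, W. (2022). A frequentist perspective on the local false discovery rate, manuscript dated November 14, 2022.

Xiang, D., Soloff, J. A. and Fithian, W. (2026). A frequentist local false discovery rate, *Biometrika* **113**: asaf083.

Xiang, D. and Weinstein, A. (2026). Controlling the bFDR in a two-groups model with an unknown symmetric null, arXiv:2612.00481.

Zhang, Y., Zhang, W., Zou, C. and Ren, H. (2026). Generalized boundary FDR control under arbitrary dependence: An approach on closure principle, arXiv:2605.09953.

Zhu, J., Barber, R. F. and Ignatiadis, N. (2026). A local false discovery rate framework for compound p-values, arXiv:2611.24555.

## A Proofs

*Proof of Lemma 2.1.* For a list $y$ of at most $n$ points in $[0,\Lambda]$, let $\varphi(y)$ be the sum of its $k$ largest scores. The slope is $d$ whatever the length of the list. Only ranks $j\ge1-k$ can contribute, so $\varphi$ is Lipschitz in the entries. Write $x^{-i}$ for the full list $x=(x_1,\dots,x_n)$ with $x_i$ deleted, and define $\Psi:[0,\Lambda]^r\to\mathbb R^r$ by

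$$
\Psi_i(x_1,\dots,x_r):=\varphi(x^{-i})-\varphi(x),\qquad i=1,\dots,r .
$$

**Step 1: boundary behavior.** Inserting a point at $0$ shifts the whole multiset of scores, including those of the placeholders, by $d$. It therefore increases $\varphi$ by $kd$.

Inserting a point at $\Lambda$ into a list of fewer than $n$ points leaves the old scores unchanged. It adds one score, which is at most $nd-\Lambda\le-(k-1)d$. The placeholders already supply the $k$ scores $0,-d,\dots,-(k-1)d$, so $\varphi$ is unchanged.

Hence moving an entry from $0$ to $\Lambda$ lowers $\varphi$ by exactly $kd$. Moving $x_j$ from $0$ to $\Lambda$ thus raises $\Psi_j$ by $kd$, and produces no net change in $\Psi_i$ for $i\ne j$. With $\theta=kd/\Lambda$, the map $\Psi-\theta\cdot\mathrm{id}$ takes equal values on opposite faces of the cube. Let $D=(\partial_j\Psi_i)_{i,j\le r}$. Lemma A.1 gives

$$
\int_{[0,\Lambda]^r}\det D=(kd)^r,\qquad\int_{[0,\Lambda]^r}\det(I-D)=(\Lambda-kd)^r. \tag{12}
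$$

**Step 2: the Jacobian.** Discard the null set on which some $x_j$ or $x_j-x_l$, with $j\le r$ and $l\ne j$, is an integer multiple of $d$. At the remaining points, both in $x$ and in each $x^{-i}$, every free entry has a locally constant rank and a score different from all other scores. It is in the layer exactly when fewer than $k$ scores exceed its own. The derivative of $\varphi$ in that entry is $-1$ if it is in the layer, and $0$ otherwise.

Let $A_j^{-i}$ indicate that $x_j$ is in the layer of $x^{-i}$, with $A_j^{-j}:=0$. Then

$$
D_{ij}=A_j-A_j^{-i}.
$$

Relabelling the free entries permutes rows and columns together and changes neither determinant. At the point under consideration we may therefore assume $x_1<\dots<x_r$.

**Step 3: the effect of a deletion.** We claim that for each $j\le r$,

$$
A_j^{-(j+1)}\ge\dots\ge A_j^{-r}\ \ge\ A_j\ \ge\ A_j^{-1}\ge\dots\ge A_j^{-j}=0, \tag{13}
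$$

where the terms to the left of $A_j$ are absent if $j=r$.

Suppose another entry moves to the right without crossing $x_j$. The score of $x_j$ stays the same. Every order statistic weakly increases, so every other score weakly decreases. Such a move cannot increase the number of scores exceeding that of $x_j$. We now make three comparisons.

- If $i<i'$ lie on the same side of $j$, then $x^{-i}$ is obtained from $x^{-i'}$ by moving an entry from $x_i$ up to $x_{i'}$. Hence $A_j^{-i}\ge A_j^{-i'}$.
- If $i>j$, deleting $x_i$ preserves the score of $x_j$, removes one competitor, and weakly lowers the scores of the others. Hence $A_j^{-i}\ge A_j$.
- If $i<j$, then by Step 1 deleting $x_i$ has the same effect as moving it left to $0$, up to a common shift of all scores. Hence $A_j^{-i}\le A_j$.

Together these prove (13).

**Step 4: signs of the determinants.** If $A_j=1$, then (13) shows that column $j$ of $D$ is $1\{u_j<i\le j\}$ for some integer $0\le u_j<j$. If $A_j=0$, it shows that the column is $-1\{j<i\le u_j\}$ for some integer $j\le u_j\le r$. In both cases,

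$$
D_{ij}=1\{i\le j\}-1\{i\le u_j\},\qquad (I-D)_{ij}=1\{i\ge j\}-1\{i\ge u_j+1\}.
$$

Define $r\times r$ matrices by $Q_{ij}=1\{i\le j\}$, $F_{ij}=1\{i=u_j\}$ and $F'_{ij}=1\{i=u_j+1\}$. Then $\det Q=1$ and

$$
D=Q(I-F),\qquad I-D=Q^{\top}(I-F').
$$

The matrix $F$ is non-negative with column sums at most one, so its spectral radius is at most one. Thus $\det(I-sF)$ equals $1$ at $s=0$ and has no zero for $s\in[0,1)$. By continuity, $\det D=\det(I-F)\ge0$. The same argument applied to $F'$ gives $\det(I-D)\ge0$.

If every $A_j=1$, then $F$ is strictly upper triangular and $\det D=1$. If every $A_j=0$, then $F'$ is strictly lower triangular and $\det(I-D)=1$. Almost everywhere, therefore,

$$
\prod_{j\le r}A_j\le\det D,\qquad\prod_{j\le r}(1-A_j)\le\det(I-D).
$$

Integrating and using (12) completes the proof. □

*Proof of (6).* Let $d=\alpha/m$ and $m_1=m-m_0$, and assume $v\le m_0$, since otherwise the right side is zero. The non-nulls and placeholders have scores $(m_1-l)d$ for $l=0,1,\dots$. The $j$th smallest null $y_{(j)}$ has score $(m_1+j)d-y_{(j)}$.

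The identity of Simes (1986) says that $v$ iid uniforms satisfy $U_{(l)}>l/k$ for all $l$ with probability $1-v/k$. Condition on exactly $v$ nulls falling in $[0,kd]$, and apply this identity to the values $1-y/(kd)$. With conditional probability $1-v/k$, we have $y_{(j)}<(k-v-1+j)d$ for all $j\le v$.

On that event, the score $(m_1-k+v)d$ is exceeded by $v$ null scores and by $k-v$ other scores. So the layer contains at most $k-v$ non-nulls and placeholders, and $V_k\ge v$. □

*Proof of Theorem 2.3.* Let $\bar F$ be the distribution function of $\bar f$. For $s\in[0,t]$ put $\psi(s)=m\{\bar F(t)-\bar F(s)\}$, which is continuous and strictly decreasing. The process

$$
G(u):=\#\{i:p_i\le t,\ \psi(p_i)\le u\},\qquad0\le u\le\psi(0),
$$

has mean $u$. Let $\gamma=\eta/5$. By Lemma A.3, outside an event of probability at most $8e^{-n\eta^2/600}$,

$$
|G(u)-u|\le\gamma\max(u,n)\qquad\text{for all }u\in[0,\psi(0)]. \tag{14}
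$$

Assume (14). We may also assume $N>n$, since otherwise $|\mathcal R_{\alpha,k}|\ge N-n$ trivially. For $j\ge1$ put $u_j=\psi(p_{(N+1-j)})$, including placeholder ranks. Almost surely $G(u_j)=\min(j,N)$.

Take $1\le i\le k$ and $j>n$. Either $u_j\le n$, or (14) gives $j\ge(1-\gamma)u_j$. In both cases $u_j\le(1+3\gamma/2)j$, because $\gamma\le1/5$. Similarly, either $u_i>n$ or (14) applies with $\max(u_i,n)=n$, and in both cases $u_i\ge i-\gamma n$. Since $j>n\ge2i$,

$$
u_j-u_i\le j-i+\tfrac52\gamma j<(1+\eta)(j-i).
$$

The lower bound on $\bar f$ now gives

$$
p_{(N+1-i)}-p_{(N+1-j)}\le\frac{\alpha(u_j-u_i)}{m(1+\eta)}<\frac{\alpha(j-i)}{m},
$$

that is, $S_{N+1-i}>S_{N+1-j}$. Every rank up to $N-n$ is therefore beaten by the $k$ ranks $N-k+1,\dots,N$, and $\min\mathcal B_k>N-n$. □

*Proof of Theorem 2.4.* For the upper bound, the stated $\alpha$ and $k$ satisfy (11), which gives requirement 1. The set where $1/\bar f\le(1-\varepsilon)q$ is empty or an interval starting at zero. On it, $\alpha\bar f\ge(1-\varepsilon/2)/(1-\varepsilon)\ge1+\varepsilon/2$. Theorem 2.3 gives requirement 2 with

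$$
n=\max\big\{2k,\ \lceil2400\,\varepsilon^{-2}\log(8/\delta)\rceil\big\}.
$$

For the lower bound, suppose a rule has deficit $n$. Put $q'=(1-\varepsilon)q$ and $m_1=n+\lceil2/q\rceil$. Take $m_0=m-m_1$ nulls, and $m_1$ non-nulls uniform on $[0,b]$, where

$$
b=\frac{m_1q'}{m-m_0q'} .
$$

Then $\bar f=1/q'$ on $[0,b]$. Let $W\sim\mathrm{Binomial}(m_0,b)$ count the nulls in $[0,b]$. It is a function of $P_m$, and given $P_m$ all placements of the non-nulls among the points of $[0,b]$ are equally likely. Hence $\ell_j=W/(m_1+W)$ for these points, and $\ell_j=1$ for all others.

Let $w=\lfloor m_1q/(1-q)\rfloor+1$. On $\{W\ge w\}$, any rejection makes the RFDP exceed $q$, while rejecting nothing misses more than $n$ of the required hypotheses. Therefore $\mathbb P(W\ge w)\le2\delta$.

Slud (1977) proved that if $b\le1/4$ and $w$ is an integer with $m_0b\le w\le m_0$, then

$$
\mathbb P(W\ge w)\ge1-\Phi\left(\frac{w-m_0b}{\sqrt{m_0b(1-b)}}\right).
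$$

As $m\to\infty$, we have $b\to0$ and $m_0b\to\mu:=m_1q'/(1-q')<w$. It follows that

$$
\frac{w-\mu}{\sqrt\mu}\ge\zeta:=\Phi^{-1}(1-2\delta)\ge2 .
$$

The bounds on $q$ and $\varepsilon$ give $1\le\mu\le2qn+5$ and

$$
w-1\le\frac{m_1q}{1-q}\le\frac{1+\varepsilon}{1-\varepsilon}\,\mu\le(1+3\varepsilon)\mu .
$$

Hence $\zeta/2\le\zeta-1\le3\varepsilon\sqrt{2qn+5}$. Squaring and using $45\varepsilon^2\le\zeta^2/8$ yields $n\ge\zeta^2/(144q\varepsilon^2)$. Finally, $\zeta^2/\log(1/\delta)$ is bounded away from zero for $\delta\le1/100$. □

*Proof of Theorem 3.2.* Let $V$ count the nulls in the layer, and let $W\sim\mathrm{Binomial}(m_0,1-\lambda)$ count the nulls above $\lambda$. Condition on the non-null $p$-values and on which nulls exceed $\lambda$. The remaining nulls are iid uniform on $[0,\lambda]$, and the slope is a fixed number

$$
\hat d\le\frac{\alpha(1-\lambda)}{W+(k+1)/2}.
$$

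Lemma 2.1, with $\Lambda$ sufficiently large, bounds the conditional mean of $\binom Vr$ by $\binom{m_0-W}{r}(k\hat d/\lambda)^r$. For $1\le r\le k$, the arithmetic–geometric mean inequality gives $(W+1)\cdots(W+r)\le\{W+(k+1)/2\}^r$. Averaging over $W$,

$$
\mathbb E\binom Vr\le\frac{(k\alpha)^r}{r!}\sum_{w=0}^{m_0-r}\binom{m_0}{w+r}(1-\lambda)^{w+r}\lambda^{m_0-w-r}\le\frac{(k\alpha)^r}{r!}.
$$

For $r>k$ the left side is zero. Thus $\mathbb EV\le k\alpha$, and $\mathbb Ez^V=\sum_r(z-1)^r\,\mathbb E\binom Vr\le e^{k\alpha(z-1)}$ for $z\ge1$. The layer is still a function of $P_m$, so (10) holds with $V$ in place of $V_k$. Both claims follow as in Theorem 2.2. □

### A.1 Technical Lemmas

The first lemma is the classical fact that the determinant is a null Lagrangian (see e.g. Ball, 1977).

**Lemma A.1.** *Let $g:[0,\Lambda]^r\to\mathbb R^r$ be Lipschitz, with equal values at corresponding points of opposite faces. For every $r\times r$ matrix $M$,*

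$$
\int_{[0,\Lambda]^r}\det(M+\nabla g)=\Lambda^r\det M .
$$

*Proof.* Regard $g$ as a Lipschitz map on the torus. Its mollifications have uniformly bounded derivatives that converge to $\nabla g$ almost everywhere, so we may assume $g$ is smooth. Let $\omega_i=\sum_jM_{ij}\,dx_j$. The integrand is the form $\bigwedge_i(\omega_i+dg_i)$. All factors are closed, so each term of its expansion that contains some $dg_i$ is exact, and integrates to zero by Stokes' theorem. The remaining term integrates to $\Lambda^r\det M$. □

The second lemma is the exchange argument of Xiang et al. (2022, Lemmas A.2 and A.3), stated for a partial order.

**Lemma A.2.** *Under (MO), almost surely $\ell(z)\le\ell(z')$ for all observed points $z\preceq z'$. In particular, (U) and (MA) imply $\ell_1\le\dots\le\ell_m$.*

*Proof.* Given the unordered sample $\{z_1,\dots,z_m\}$, the assignment $Z_i=z_{\sigma(i)}$ has probability proportional to $\prod_if^{(i)}(z_{\sigma(i)})$. Exchanging the indices assigned to $z$ and $z'$ is a bijection from the assignments with $z$ null and $z'$ non-null to those with $z$ non-null and $z'$ null. By (MO), it does not decrease the weight. All other assignments contribute equally to $\ell(z)$ and $\ell(z')$. Under (U) and (MA), condition (MO) holds for the usual order on $(0,1)$. □

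**Lemma A.3.** *Let $Y_1,\dots,Y_m\in[0,\infty]$ be independent, and suppose $G(u)=\sum_i1\{Y_i\le u\}$ has mean $u$ for $0\le u\le L$. For $\gamma\in(0,1]$ and $n>0$,*

$$
\mathbb P\big(|G(u)-u|>\gamma\max(u,n)\text{ for some }u\in[0,L]\big)\le8e^{-n\gamma^2/24}.
$$

*Proof.* For $T>0$ let $\Delta_T=\sup_{u\le T\wedge L}|G(u)-u|$. With independent random signs $\xi_i$, symmetrization gives, for $s>0$,

$$
\mathbb Ee^{s\Delta_T}\le\mathbb E\exp\Big(2s\sup_{u\le T\wedge L}\Big|\sum_i\xi_i1\{Y_i\le u\}\Big|\Big).
$$

Given the $Y_i$, the supremum is at most the largest absolute value of a simple random walk with $G(T\wedge L)$ steps. By Lévy's maximal inequality, for $s\le1/2$,

$$
\mathbb Ee^{s\Delta_T}\le4\,\mathbb E(\cosh2s)^{G(T\wedge L)}\le4e^{T(\cosh2s-1)}\le4e^{3Ts^2}.
$$

Taking $s=\gamma/12$ gives $\mathbb P(\Delta_T>\gamma T/2)\le4e^{-\gamma^2T/48}$.

The event in the lemma implies $\Delta_T>\gamma T/2$ for some $T=2^ln$ with $l\ge1$. Put $\beta=e^{-n\gamma^2/24}$. The union bound gives $4\sum_{l\ge1}\beta^{2^{l-1}}\le4\beta/(1-\beta)$, which is at most $8\beta$ when $\beta\le1/2$. For $\beta>1/2$ the claim is trivial. □
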